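# UNBIASED DENSITY ESTIMATION: THE TAIL OF THE SAMPLE SIZE AND THE DIMENSION OF THE MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction.

Let $X_1,X_2,\dots$ be independent observations whose common density $f$, relative to a probability measure $\mu$, belongs to a class $\mathcal F$. We assume only that, for some constant $B$,

$$1/B\le f\le B\qquad\text{for all } f\in\mathcal F. \tag{1.1}$$

We ask when $f$ has an estimator which is exactly unbiased, is bounded by a constant, and is itself a probability density. The number $N$ of observations may be a stopping time, and we put $\tau(t)=\sup_{f\in\mathcal F}P_f(N>t)$. The answers are as follows.

(A) For $\beta>1/2$, such an estimator exists with $\tau(t)=O(t^{-\beta})$ if and only if $f$ is a function of Hölder–Zygmund smoothness $2\beta$ of the probabilities of finitely many fixed cells.

(B) It exists with exponentially decreasing $\tau(t)$ if and only if that function can be taken real analytic.

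(C) For $0<\beta<1/2$, it exists with $\tau(t)=O(t^{-\beta})$ if and only if $f(y)$ can be estimated from $n$ observations with mean square error $O(n^{-2\beta})$, uniformly in $f$ and $y$.

The exponent $1/2$ therefore separates nonparametric from parametric models. In particular, a bounded unbiased estimator of fixed sample size forces $\mathcal F$ into a finite-dimensional analytic family. For fixed sample size we also give a necessary and sufficient condition, when the estimator is required to be bounded away from zero as well. For unbounded estimators we prove finite-dimensionality under moment conditions. Outside (1.1), we show that a compact set of separated two-component normal mixtures with nonempty interior has an unbiased estimator which is a density if $N$ may have an exponential tail, but has none for any fixed sample size. The case $\beta=1/2$ is not settled here.

Rosenblatt [10] showed that no non-negative estimator of fixed sample size is unbiased for all continuous densities, and Bickel and Lehmann [2] derived this from a theory of convex families. Yamato [15] asked whether some smaller class has unbiased positive estimators. He answered the question for estimators $n^{-1}\sum w_n(x-X_j)$: if $w_n$ is a probability density they are biased at every density, whereas a signed $w_n$ can be unbiased for a band-limited density. We take up his question for estimators of arbitrary form.

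Unbiased estimators are known in special parametric families; see Ghurye and Olkin [3]. Seheult and Quesenberry [12] reduced existence to that of an absolutely continuous unbiased estimator of the distribution, which can be checked when there is a complete sufficient statistic. Rychlik [11] obtained unbiased kernel estimators in nonparametric classes by randomizing the sample size and the kernel, without requiring them to be densities. Randomization of this kind was developed by Rhee and Glynn [9], and the obstacles to keeping a scalar estimator non-negative were studied by Jacob and Thiery [5].

The closest precedents for (A) and (B) concern the simulation of a coin of probability $\psi(q)$ from coins of unknown probability $q$, treated by Keane and O'Brien [6]. Nacu and Peres [7] related exponential tails to analyticity of $\psi$. Holtz, Nazarov and Peres [4] related tails of order $t^{-\alpha/2}$ to smoothness of non-integer order $\alpha$. In those papers the model is one-dimensional from the outset. Likewise, the information inequality of Wolfowitz [14] restricts the dimension of a differentiable family which is already given. Our class $\mathcal F$ need not be convex or contain any curve. The main task is to show that the estimator itself creates a finite parametrization, with exactly the right smoothness.

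Section 2 fixes the notation. In sections 3, 4 and 5 we prove (A), (B) and (C). Section 6 treats fixed sample size, and section 7 treats unbounded estimators.

## 2. Preliminaries.

The $\sigma$-field of the sample space is countably generated. We write $\|\cdot\|_s$ for the norm of $L^s(\mu)$, and relations between functions of $y$ hold almost everywhere. The constants $C,c$ may change from line to line, but do not depend on $f$, $y$ or a running index. Condition (1.1) is in force except in Lemmas 5 and 6 and Theorems 6 and 7.

An *estimator* may use a random element $Z$ of known law, independent of the observations. It consists of a stopping time $N$ for the $\sigma$-fields generated by $(Z,X_1,\dots,X_n)$, finite almost surely for each $f\in\mathcal F$, and a random function $S(y)$. On $\{N=n\}$, $S(y)$ is a jointly measurable function of $(y,Z,X_1,\dots,X_n)$. We call the estimator

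- *unbiased* if $E_fS=f$ for all $f\in\mathcal F$;
- *proper* if $S\ge0$ and $\int S\,d\mu=1$;
- *bounded* if $|S|\le M$ for a constant $M$.

It has an *exponential tail* if $\tau(t)\le Ce^{-ct}$ with $c>0$.

For a partition into cells $A_1,\dots,A_k$ of positive measure, let

$$p(f)=\Big(\int_{A_1}f\,d\mu,\dots,\int_{A_k}f\,d\mu\Big),$$

and let $\Pi$ be the operator of averaging over the cells. We consider representations

$$f=\Phi(p(f))\qquad\text{for all } f\in\mathcal F, \tag{2.1}$$

where $\Phi$ has values in $L^\infty(\mu)$. The class $\mathcal F$ is *analytically parametric* if (2.1) holds for some partition and some $\Phi$ which is real analytic on a neighbourhood of the closure of $p(\mathcal F)$. It is *$\Lambda^\alpha$-parametric* if (2.1) holds with $\Phi$ in the Hölder–Zygmund class $\Lambda^\alpha$. This means that $\Phi$ is bounded and continuous on $R^k$, and that its differences of order $\lfloor\alpha\rfloor+1$ and step $v$ have norm at most $C|v|^\alpha$.

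For non-integer $\alpha$ this is the usual Hölder class. For $\alpha>1$ the map $\Phi$ is Lipschitz, so that $f\mapsto p(f)$ is a bi-Lipschitz embedding of $\mathcal F$ in $R^k$.

To a kernel $h(y;x_1,\dots,x_n)$ we attach the polynomial map

$$T(g)(y)=\int h(y;x_1,\dots,x_n)\,g(x_1)\cdots g(x_n)\,d\mu^n, \tag{2.2}$$

in which $g$ may be complex valued. If $h$ is bounded, $T$ is holomorphic from $L^1$ to $L^\infty$. We fix a refining sequence of finite partitions which generates the $\sigma$-field up to null sets. The words "sufficiently fine" refer to this sequence.

LEMMA 1. *Let $2\le s<\infty$, $h\in L^s(\mu^{n+1})$ and $R,\varepsilon>0$. For every sufficiently fine partition, $(1-\Pi)T$ has Lipschitz constant at most $\varepsilon$ as a map from the ball $\|g\|_s\le R$ into $L^s$.*

PROOF. By Hölder's inequality and a telescoping sum,

$$\|(1-\Pi)(T(g)-T(g'))\|_s\le \|(1-\Pi)h\|_{L^s(\mu^{n+1})}\;nR^{n-1}\|g-g'\|_s ,$$

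where $\Pi$ acts on the variable $y$. The first factor tends to zero by martingale convergence. ∎

The next lemma is the randomization of [9] and [11], with probabilities chosen to preserve positivity.

LEMMA 2. *Let $D_j(y)$, $j\ge0$, be statistics based on $n_j$ observations, with $\sum_jE_fD_j=f$ on $\mathcal F$. Suppose that $D_0$ is bounded and proper, $D_0\ge b>0$, and $|D_j|\le\delta_j$ for $j\ge1$, where $\delta_j>0$ and $\sum\delta_j\le b/2$. Then there is a bounded proper unbiased estimator whose sample size is independent of the observations and satisfies*

$$\tau(t)\le \frac2b\sum_{j\ge1:\ n_j>t}\delta_j\qquad (t\ge n_0).$$

PROOF. Choose $J=j\ge1$ with probability $2\delta_j/b$, and $J=0$ otherwise. Take $N=\max(n_0,n_J)$. Put $S=D_0$ if $J=0$, and otherwise

$$S=D_0+\frac{b}{2\delta_J}\Big(D_J-\int D_J\,d\mu\Big).$$

The added term has integral zero and absolute value at most $b$. Since $\sum_{j\ge1}\int E_fD_j\,d\mu=0$, the estimator is unbiased. ∎

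## 3. Tails of exponent greater than one half.

Let $(N,S)$ be bounded and unbiased. Put $n_j=4^j$ and $\Omega_j=\{N>n_j\}$ for $j\ge0$. Put $n_{-1}=0$, and let $\Omega_{-1}$ be the sure event. Let $T_j$ be the map (2.2) whose kernel is obtained from $S(y)1_{\Omega_{j-1}\setminus\Omega_j}$ by integrating out $Z$. It has degree $n_j$, and

$$f=\sum_{j\ge0}T_j(f)\qquad (f\in\mathcal F). \tag{3.1}$$

The tail of $N$ is controlled only on $\mathcal F$. We first extend this control, with no logarithmic loss, to complex neighbourhoods of $\mathcal F$. Given $s$, let

$$U(\rho)=\Big\{g\in L^s:\ \int g\,d\mu=1,\ \ \|g-f\|_s<\rho\ \text{ for some } f\in\mathcal F\Big\},$$

where $g$ is complex valued.

LEMMA 3. *Suppose that $\tau(t)=O(t^{-\alpha/2})$ with $\alpha>1$, and let $s=\alpha+1$. There is $r>0$ such that*

$$\|T_j(g)\|_\infty\le C2^{-j\alpha}\qquad\text{for } g\in U(2r2^{-j}),\ j\ge0 .$$

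PROOF. Choose $f\in\mathcal F$ with $\delta=\|g-f\|_s<2r2^{-j}$, and write $[W]=(E_f|W|^s)^{1/s}$. The products $L_m=\prod_{i\le m}g(X_i)/f(X_i)$ form a complex martingale, and $[L_1-1]\le B\delta$. The inequalities of Burkholder and Minkowski give

$$[L_m-1]^2\le C\delta^2\sum_{i<m}[L_i]^2 .$$

For $m\le n_j$ we have $m\delta^2\le4r^2$. If $r$ is small, induction therefore yields

$$[L_m]\le2,\qquad [L_m-1]\le C_1\delta\sqrt m\qquad(m\le n_j). \tag{3.2}$$

Put $a_i=[L_{n_i}1_{\Omega_i}]$. Choose $C_0$ so that $P_f(\Omega_i)^{1/s}\le C_02^{-i\alpha/s}$ for all $i\ge-1$ and all $f\in\mathcal F$. We write

$$L_{n_i}=1+\sum_{l=0}^i(L_{n_l}-L_{n_{l-1}})$$

and use $\Omega_i\subset\Omega_{l-1}$ in the $l$-th term. The observations after time $n_{l-1}$ are independent of $L_{n_{l-1}}1_{\Omega_{l-1}}$. Hence (3.2) gives

$$a_i\le C_02^{-i\alpha/s}+C_1\delta\sum_{l=0}^i2^la_{l-1}\qquad(i\le j).$$

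Suppose that $a_l\le2C_02^{-l\alpha/s}$ for $l<i$, as is true for $l=-1$. Since $\alpha<s$, the last term is at most $C_2\delta2^i\,C_02^{-i\alpha/s}$. If $2rC_2\le1$, the same bound follows for $a_i$, and so it holds for all $i\le j$.

Finally, $T_j(g)(y)=E_f\{S(y)1_{\Omega_{j-1}\setminus\Omega_j}L_{n_j}\}$. By independence, (3.2) and Hölder's inequality,

$$|T_j(g)(y)|\le 2M\,P_f(\Omega_{j-1})^{1-1/s}a_{j-1}\le C2^{-j\alpha}.\qquad∎$$

For the converse direction we need bounded estimators of polynomials. Let $\hat p_i$ be the relative frequency of $A_i$ in the $i$-th of $k$ disjoint blocks of $\ell$ observations. For a polynomial $Q$ on $R^k$ with coefficients in $L^\infty$, let $\|Q\|$ be the maximum of $\|Q(p)\|_\infty$ on $[0,1]^k$.

LEMMA 4. *Let $Q$ have degree at most $m\ge1$ in each variable, and let $\ell\ge40m^2$. There is a polynomial $\tilde Q$ such that*

$$E_f\tilde Q(\hat p)=Q(p(f)),\qquad \|\tilde Q-Q\|\le 2^{k+1}\pi m\ell^{-1/2}\|Q\| .$$

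*If $\int Q(p)\,d\mu=1$ for all $p$, the same holds for $\tilde Q$.*

PROOF. Let $\Gamma_i$ be the Bernstein operator of order $\ell$ in the variable $p_i$. It replaces $p_i$ by the corresponding binomial frequency and takes the expectation, and it does not increase degrees.

Put $p_i=\sin^2(\theta/2)$ and $\hat p_i=\sin^2(\hat\theta/2)$, with $\theta,\hat\theta\in[0,\pi]$. As a function of $\theta$, $Q$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality its derivative has norm at most $m\|Q\|$. Comparison of an arc with its chord gives

$$E(\hat\theta-\theta)^2\le\pi^2E\Big\{(\sqrt{\hat p_i}-\sqrt{p_i})^2+(\sqrt{1-\hat p_i}-\sqrt{1-p_i})^2\Big\}\le\pi^2\Big(\frac{1-p_i}{\ell}+\frac{p_i}{\ell}\Big).$$

Thus $\|\Gamma_i-1\|\le\varepsilon=\pi m\ell^{-1/2}\le1/2$ on our space of polynomials. Invert each $\Gamma_i$ by its Neumann series and put $\tilde Q=\Gamma_1^{-1}\cdots\Gamma_k^{-1}Q$. The bound follows from $(1-\varepsilon)^{-k}-1\le2^{k+1}\varepsilon$. The last assertion holds because $\Gamma_i$ fixes constants and commutes with integration in $y$. ∎

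THEOREM 1. *For $\beta>1/2$ the following are equivalent.*

(a) *$\mathcal F$ has a bounded proper unbiased estimator with $\tau(t)=O(t^{-\beta})$.*

(b) *$\mathcal F$ has a bounded unbiased estimator, of arbitrary sign, with $\tau(t)=O(t^{-\beta})$.*

(c) *$\mathcal F$ is $\Lambda^{2\beta}$-parametric.*

*In* (a) *the sample size can be taken independent of the observations.*

PROOF. Put $\alpha=2\beta$. Clearly (a) implies (b). To derive (c) from (b), we apply a Lyapunov–Schmidt reduction to each partial sum of (3.1) and then join the results.

*Choice of the partition.* Take $s,r$ from Lemma 3 and put $U_j=U(r2^{-j})$. We claim that

$$\|T_j(g)-T_j(g')\|_\infty\le C2^{-j(\alpha-1)}\|g-g'\|_s\qquad(g,g'\in U_j). \tag{3.3}$$

If $\|g-g'\|_s\ge r2^{-j-1}$, this follows directly from Lemma 3. Otherwise the segment from $g$ to $g'$ lies in $U(\tfrac32r2^{-j})$, where Cauchy's estimate bounds the derivative.

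Put $T_{\le J}=\sum_{j\le J}T_j$. Since $\alpha>1$, the maps $T_{\le J}:U_J\to L^\infty$ have a common Lipschitz constant. Choose $j_0$ so that the constants in (3.3) with $j>j_0$ have sum at most $1/8$. Apply Lemma 1 to the remaining finitely many maps, and note that $\|1-\Pi\|\le2$. We obtain a single partition such that, for every $J$,

$$\|(1-\Pi)(T_{\le J}(g)-T_{\le J}(g'))\|_s\le\tfrac12\|g-g'\|_s\qquad(g,g'\in U_J). \tag{3.4}$$

*Approximate parametrizations.* Let $V$ be the finite-dimensional affine space of complex functions which are constant on the cells and have integral one. Let $V_J$ consist of the $v\in V$ with $\|v-\Pi f\|_s<r2^{-J}/8$ for some $f\in\mathcal F$. For such $v$ and $f$, consider the equation

$$g=v+(1-\Pi)T_{\le J}(g). \tag{3.5}$$

By (3.1), the right side at $g=f$ differs from $f$ by at most $r2^{-J}/8+C2^{-J\alpha}$. This is at most $r2^{-J}/4$ for $J\ge J_0$, say. By (3.4), the right side is then a contraction of the closed ball of radius $r2^{-J}/2$ about $f$ in the hyperplane $\int g\,d\mu=1$.

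Denote its fixed point by $\Phi_J(v)$. By (3.4) it is the only solution in $U_J$, so it does not depend on the choice of $f$. It is a locally uniform limit of polynomial iterates, hence holomorphic in $v$, and it is real for real $v$. Equation (3.5) shows that it is also holomorphic and bounded with values in $L^\infty$. Moreover,

$$\|\Phi_J(\Pi f)-f\|_s\le C2^{-J\alpha}\qquad(f\in\mathcal F). \tag{3.6}$$

For $v\in V_{J+1}$, subtract the equations (3.5) for $J+1$ and $J$. Lemma 3 and (3.4) give $\|\Phi_{J+1}(v)-\Phi_J(v)\|_s\le C2^{-J\alpha}$. Inserting this in the same difference and using the Lipschitz bound into $L^\infty$, we get

$$\|\Phi_{J+1}(v)-\Phi_J(v)\|_\infty\le C2^{-J\alpha}\qquad(v\in V_{J+1}). \tag{3.7}$$

*Joining the approximations.* On the real part of $V$ choose smooth functions $\chi_J$, equal to one on $\Pi\mathcal F$ and supported in $V_{J+2}$, whose derivatives of order $m$ are $O(2^{Jm})$ for each $m$. Mollified indicators of neighbourhoods of $\Pi\mathcal F$ will do. Put

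$$\Phi=\chi_{J_0}\Phi_{J_0}+\sum_{J\ge J_0}\chi_J(\Phi_{J+1}-\Phi_J).$$

By (3.7) and Cauchy's estimates, the derivatives of order $m$ of the $J$-th summand are $O(2^{J(m-\alpha)})$ in $L^\infty$. For $m=\lfloor\alpha\rfloor+1$, the differences of $\Phi$ of order $m$ and step $w$ are therefore bounded by

$$C\sum_J2^{-J\alpha}\min\{1,(2^J|w|)^m\}\le C|w|^\alpha .$$

By (3.6), $\Phi(\Pi f)=f$. Identify the real part of $V$ with the hyperplane $\sum p_i=1$, and compose $\Phi$ with the orthogonal projection of $R^k$ onto it. This proves (c).

*Construction of the estimator.* Assume (c). Replace $\Phi$ by $\Phi+1-\int\Phi\,d\mu$, and then by $\chi\Phi+1-\chi$, where $0\le\chi\le1$ is smooth, equals one on $p(\mathcal F)$, and is supported close to it. We may thus suppose that every $\Phi(p)$ is a density not smaller than $1/(2B)$.

By Jackson's theorem (see [13]) there are polynomials $Q_j$, of degree at most $2^j$ in each variable, within $C2^{-j\alpha}$ of $\Phi$ on $[0,1]^k$. The theorem applies to $L^\infty$-valued functions because the approximation can be made by linear integral operators. Adding a scalar polynomial, we may suppose that $\int Q_j\,d\mu=1$.

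Fix a large $i$, so that $Q_i\ge1/(3B)$ on the cube. Lemma 4 with large $\ell$ gives a bounded proper statistic $D_0\ge1/(4B)$ with mean $Q_i(p(f))$. For $j\ge1$, apply Lemma 4 to $Q_{i+j}-Q_{i+j-1}$ with $\ell=40\cdot4^{i+j}$. This gives a statistic $D_j$ bounded by $\delta_j=C2^{-(i+j)\alpha}$, where $C$ does not depend on $i$. For $i$ large enough Lemma 2 applies, and gives $\tau(t)=O(t^{-\alpha/2})$. ∎

By Markov's inequality, a bounded unbiased estimator with $\sup_fE_fN^\beta<\infty$ for a single $\beta>1/2$ already makes $\mathcal F$ finite-dimensional.

## 4. Exponential tails.

We use the following theorem of Nacu and Peres [7]. If $I\subset(0,1)$ is a closed interval and $\psi:I\to(0,1)$ is real analytic, there is a sequential rule which, for every $q\in I$, produces a coin of probability $\psi(q)$ from independent coins of probability $q$, and the number of tosses has an exponentially decreasing tail. The tail bound can be taken uniform on $I$. Indeed, $I$ is compact, and a small change of $q$ multiplies the probability of each string of length $t$ by at most $(1+\varepsilon)^t$.

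We reduce several variables to one by writing an analytic function as a Newtonian potential.

LEMMA 5. *Fix a partition, a compact set $K$ of probability vectors, and an open neighbourhood $O$ of $K$ in $\mathbb C^k$. There is a constant $C_O$ with the following property. Let $\Psi:O\to L^\infty$ be holomorphic, real at real points, and bounded in norm by $\varepsilon$. Then there is a sequential statistic $Y$ such that*

$$\|Y\|_\infty\le C_O\,\varepsilon,\qquad E_fY=\Psi(p(f))\quad\text{whenever } p(f)\in K .$$

*Its sample size has an exponential tail, uniformly for these $f$, and its values lie in the closed linear span of the values of $\Psi$ at real points.*

PROOF. The case $k=1$ is trivial, so let $k\ge2$. Cauchy's estimates give $\|\Delta^m\Psi\|_\infty\le\varepsilon k^m(2m)!\rho^{-2m}$ near $K$, where $\Delta$ is the Laplacian and $\rho>0$ depends only on $K$ and $O$. Hence

$$\tilde\Psi(p,t)=\sum_{m\ge0}\frac{(-1)^mt^{2m}}{(2m)!}\Delta^m\Psi(p)$$

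is a harmonic extension of $\Psi$ to a fixed neighbourhood of $K\times\{0\}$ in $R^{k+1}$.

Let $\chi$ be a smooth function with compact support in this neighbourhood, equal to one near $K\times\{0\}$. The Laplacian $a$ of $\chi\tilde\Psi$ has norm at most $C\varepsilon$. It is supported in a fixed compact set $\Sigma$, of positive volume and disjoint from $K\times\{0\}$. With a constant $c_k$ depending only on $k$,

$$\Psi(p)=c_k\int_\Sigma|(p,0)-z|^{1-k}a(z)\,dz\qquad(p\in K). \tag{4.1}$$

Draw $z$ uniformly from $\Sigma$. Let $e(x)=(1_{A_1}(x),\dots,1_{A_k}(x),0)$. For two observations $X,X'$, the inner product $\xi=\langle e(X)-z,e(X')-z\rangle$ satisfies $|\xi|\le R$ for a constant $R$. Its mean is $|(p,0)-z|^2\ge\delta>0$. A coin with conditional probability $\frac12+\xi/(4R)$ therefore has probability

$$q=\frac12+\frac{|(p,0)-z|^2}{4R}\in\Big[\frac12+\frac{\delta}{4R},\ \frac34\Big].$$

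Apply the theorem of Nacu and Peres to $\psi(q)=\frac12\{\delta/(4Rq-2R)\}^{(k-1)/2}$. We obtain $W\in\{0,1\}$ whose mean, given $z$, is a fixed multiple of $|(p,0)-z|^{1-k}$. By (4.1), a fixed multiple of $Wa(z)$ has the required properties. ∎

THEOREM 2. *The following are equivalent.*

(a) *$\mathcal F$ has a bounded proper unbiased estimator with an exponential tail.*

(b) *$\mathcal F$ has a bounded unbiased estimator, of arbitrary sign, with an exponential tail.*

(c) *$\mathcal F$ is analytically parametric.*

PROOF. Assume (b), and use the notation of section 3 with $s=2$. If $\int g\,d\mu=1$ and $\|g-f\|_2=\delta$, Schwarz's inequality gives

$$\|T_j(g)\|_\infty\le M\,P_f(\Omega_{j-1})^{1/2}(1+B\delta^2)^{n_j/2}.$$

For small $r$ this is at most $Ce^{-cn_j}$ throughout $U(2r)$. Thus $T=\sum T_j$ is holomorphic there, and $T(f)=f$ on $\mathcal F$. As in (3.3), the Lipschitz constants of the $T_j$ on $U(r)$ are summable. As in (3.4), there is a partition for which $(1-\Pi)T$ has Lipschitz constant at most $1/2$ on $U(r)$.

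For $v\in V$ within $r/4$ of $\Pi\mathcal F$, the contraction argument now gives a unique solution $\Phi(v)\in U(r)$ of

$$g=v+(1-\Pi)T(g). \tag{4.2}$$

It is holomorphic with values in $L^\infty$, and uniqueness gives $\Phi(\Pi f)=f$. This proves (c).

Assume (c), and let $K$ be the closure of $p(\mathcal F)$. Choose a bounded complex neighbourhood $O$ of $K$ such that $\Phi$ is holomorphic near $\bar O$ and $\operatorname{Re}\Phi\ge1/(2B)$ on $\bar O$. The set $\Phi(\bar O)$ is compact in $L^\infty$. So for any $\varepsilon>0$ there is a second finite partition, with averaging operator $\Pi'$, such that $\|\Phi-\Pi'\Phi\|_\infty\le\varepsilon$ on $O$. The function

$$\Psi=\frac{\Phi}{\Pi'\Phi}-1$$

is holomorphic, has norm at most $2B\varepsilon$, and satisfies $\Pi'\Psi=0$. For small $\varepsilon$, Lemma 5 gives $Y$ with $|Y|\le1$, $\Pi'Y=0$ and $E_fY=f/\Pi'f-1$.

Take one more observation, let $A'$ be the cell of the second partition which contains it, and put

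$$S=(1+Y)\,1_{A'}/\mu(A'). \tag{4.3}$$

This is bounded and proper. By independence its mean is $(f/\Pi'f)\,\Pi'f=f$. Hence (a) holds, and (a) implies (b). ∎

Ordinary parametric models give examples. Let $\Theta\subset R^m$ be compact. We call $\{f_\theta:\theta\in\Theta\}$ *regular* if $\theta\mapsto f_\theta\in L^1$ is real analytic on a neighbourhood of $\Theta$, is one-to-one on $\Theta$, and has an injective derivative at every point of $\Theta$.

LEMMA 6. *For a regular family there are a finite partition and a map $\vartheta$, real analytic near $\{p(f_\theta):\theta\in\Theta\}$, such that $\theta=\vartheta(p(f_\theta))$ on $\Theta$.*

PROOF. The quotients $(f_\theta-f_{\theta'})/|\theta-\theta'|$, together with the derivatives along unit vectors at points of $\Theta$, form a compact subset of $L^1$ which does not contain zero. Averaging operators converge to the identity uniformly on compact sets. For a sufficiently fine partition, $\theta\mapsto p(f_\theta)$ is therefore one-to-one on $\Theta$ with injective derivative. It embeds a neighbourhood of $\Theta$ as an analytic submanifold. Let $\vartheta$ be the nearest-point projection onto this submanifold, followed by the inverse of the embedding. ∎

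COROLLARY. *A regular family which satisfies* (1.1) *and is analytic with values in $L^\infty$ has a bounded proper unbiased estimator with an exponential tail.*

## 5. Tails of exponent less than one half.

THEOREM 3. *For $0<\beta<1/2$ the following are equivalent.*

(a) *$\mathcal F$ has a bounded proper unbiased estimator with $\tau(t)=O(t^{-\beta})$.*

(b) *$\mathcal F$ has a bounded unbiased estimator, of arbitrary sign, with $\tau(t)=O(t^{-\beta})$.*

(c) *There are estimators $f_n$ based on $n$ observations, and a constant $C_3$, such that*

$$E_f\{f_n(y)-f(y)\}^2\le C_3^2n^{-2\beta}\qquad\text{for all } n,\ \text{all } f\in\mathcal F\text{ and almost all } y.$$

PROOF. Assume (b). Put $Y_0=S1_{\{N\le1\}}$ and $Y_j=S1_{\{2^{j-1}<N\le2^j\}}$. A copy of $Y_j$ requires $\min(N,2^j)$ observations, which is at most $C2^{j(1-\beta)}$ on average. Also $E_fY_j(y)^2\le C2^{-j\beta}$.

Fix $0<\gamma<1-2\beta$. For each $j\le J$ take the mean of $\lceil2^{J-j(1-\beta)-\gamma(J-j)}\rceil$ copies of $Y_j$, all copies being independent, and let $G_J$ be the sum of these means. The expected number of observations is at most $C_42^J$. The bias is at most $M\tau(2^J)$, and the variance is at most

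$$C2^{-J}\sum_{j\le J}2^{j(1-2\beta)+\gamma(J-j)}\le C4^{-J\beta}.$$

To obtain a fixed sample size, try $G_J,G_{J-1},\dots,G_0$ in this order, allowing $G_i$ a separate block of $\lceil4C_42^i\rceil$ observations. Use the first which is completed within its block, and use the constant $1$ if none is. The attempts are independent, and each fails with probability at most $1/4$. The total sample size is $O(2^J)$, and the mean square error is at most

$$C\sum_{l=0}^J4^{-l}4^{-(J-l)\beta}+B^24^{-J}\le C4^{-J\beta}.$$

This proves (c).

Assume (c). Choose an integer $R$ with $\sum_{l\ge1}R^{-l(1/2-\beta)}\le1/2$. Put $n_j=n_0R^j$ and $\varepsilon_j=2B^2C_3n_j^{-\beta}$. We construct statistics $D_j$, based on $n_j$ observations, such that

$$E_f\{D_j(y)-r_j(y)\}^2\le\varepsilon_j^2,\qquad\text{where } r_j=f-\sum_{i<j}E_fD_i . \tag{5.1}$$

Note that (5.1) implies $|r_{j+1}|\le\varepsilon_j$ and $\operatorname{Var}_fD_j(y)\le\varepsilon_j^2$.

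For $D_0$, truncate $f_{n_0}$ to the interval $[1/B,B]$, obtaining $\tilde f$, and divide by $I=\int\tilde f\,d\mu$. Then $D_0$ is proper and lies between $B^{-2}$ and $B^2$. Since $D_0-f=(\tilde f-f)/I+f(1-I)/I$, Minkowski's inequality gives (5.1) for $j=0$.

Suppose that $D_0,\dots,D_{j-1}$ have been constructed. Let $\bar D_{ij}$ be the mean of $D_i$ over $R^{j-i}$ disjoint blocks of the first $n_j$ observations. As an estimator of $r_j$, the statistic $f_{n_j}-\sum_{i<j}\bar D_{ij}$ has root mean square error at most

$$C_3n_j^{-\beta}+\sum_{i<j}\varepsilon_iR^{-(j-i)/2}\le\varepsilon_j .$$

Let $D_j$ be its truncation to $[-\varepsilon_{j-1},\varepsilon_{j-1}]$. This interval contains $r_j(y)$, so truncation does not increase the error, and (5.1) holds.

Since $r_j\to0$, we have $\sum E_fD_j=f$. For large $n_0$, Lemma 2 applies with $b=B^{-2}$ and $\delta_j=\varepsilon_{j-1}$. It gives (a), which implies (b). ∎

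For example, let $\mathcal F$ consist of the densities $1+\sum_{l\ge1}c_l\cos2\pi ly$ on $[0,1]$ with $|c_l|\le3^{-l}$. The Fourier series estimator with $\lceil\log n\rceil$ terms has mean square error $O(n^{-1}\log n)$, so every exponent $\beta<1/2$ is attainable. No finite histogram determines $f$, so by Theorem 1 no exponent $\beta>1/2$ is attainable by a bounded unbiased estimator.

## 6. Fixed sample size.

By Theorem 2, a class with a bounded unbiased estimator of fixed sample size is analytically parametric. Fixed sample size imposes a further restriction, because unbiasedness spreads beyond $\mathcal F$. Let $\mathcal F^*$ be the set of all densities $g$ such that $E_gu=0$ whenever $u$ is a bounded real statistic, of any fixed sample size, with $E_fu=0$ throughout $\mathcal F$.

Condition (i) below is a criterion of the type introduced by Barankin [1]. The last step of the proof is a form of Pólya's argument [8] for positive polynomials.

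THEOREM 4. *The class $\mathcal F$ has, for some fixed sample size, a proper unbiased estimator lying between two positive constants if and only if both of the following hold.*

(i) *There are $n$ and $C$ such that, for all finite sets of $f_i\in\mathcal F$ and real $c_i$,*

$$\Big\|\sum c_if_i\Big\|_\infty\le C\,\Big\|\sum c_if_i^{\otimes n}\Big\|_{L^1(\mu^n)} .$$

(ii) *There is $b>0$ such that $g\ge b$ for all $g\in\mathcal F^*$.*

PROOF. Let $S$ be such an estimator. Then (i) follows by integrating $S$ against $\sum c_if_i^{\otimes n}$. For each measurable $A$, the statistic $\int_AS\,d\mu-1_A(X_1)$ has mean zero on $\mathcal F$. Hence $E_gS=g$ on $\mathcal F^*$, which gives (ii).

Conversely, by (i) the map $\sum c_if_i^{\otimes n}\mapsto\sum c_if_i$ is well defined and bounded. By the Hahn–Banach theorem for operators into $L^\infty$, it extends to a bounded operator from $L^1(\mu^n)$ to $L^\infty(\mu)$. Such an operator has a bounded kernel $h$. Adding $1-\int h\,d\mu(y)$, we may suppose that $\int h\,d\mu(y)=1$ and $|h|\le M$. The map $T$ of (2.2) fixes every point of $\mathcal F$, and hence, as above, every point of $\mathcal F^*$.

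In the rest of the proof, a polynomial means a scalar or $L^\infty$-valued polynomial with bounded kernel. On functions of integral one, sums, products and compositions of these are again of this kind.

Give $\mathcal B=\{g:\ g\text{ real},\ \int g\,d\mu=1,\ |g|\le M\}$ the weak* topology. It is compact and metrizable, and it contains $T(q)$ for every density $q$. Weak* convergence in $\mathcal B$ implies weak* convergence of tensor powers, so scalar polynomials are continuous on $\mathcal B$. By bounded convergence $T:\mathcal B\to L^1$ is continuous, and therefore $T\circ T:\mathcal B\to L^\infty$ is continuous. Consequently

$$\mathcal K=\{g\in\mathcal B:\ \operatorname{ess\,inf}T(T(g))\le b/2\}$$

is compact. By (ii) it does not meet $\mathcal F^*$.

Each $g\in\mathcal K$ either has negative integral over some set, or is a density at which some scalar polynomial vanishing on $\mathcal F$ is not zero. By compactness there are $\varepsilon>0$, finitely many sets $A_i$, and finitely many scalar polynomials $u_l$ vanishing on $\mathcal F$, such that every $g\in\mathcal K$ satisfies $\int_{A_i}g\,d\mu<-\varepsilon$ for some $i$ or $|u_l(g)|>\varepsilon$ for some $l$. For densities $q$ put

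$$W(q)=\sum_i\Big\{\int_{A_i}(T(q)-q)\,d\mu\Big\}^2+\sum_lu_l(T(q))^2 .$$

This polynomial vanishes on $\mathcal F$ and is bounded by some $M_1>\varepsilon^2$. If $W(q)\le\varepsilon^2$, then $T(q)\notin\mathcal K$, and so $T(T(T(q)))\ge b/2$. Put

$$\chi(q)=\{1-W(q)/M_1\}^m,\qquad T^*(q)=\chi(q)\,T(T(T(q)))+1-\chi(q).$$

Where $W\le\varepsilon^2$ we have $T^*(q)\ge b/2$, since $b\le1$. On the other densities, $T^*(q)\to1$ uniformly as $m\to\infty$. Fix $m$ so that $T^*(q)\ge b/2$ for all densities $q$. We also have $\int T^*(q)\,d\mu=1$, and $T^*(f)=f$ on $\mathcal F$.

Let $h^*$ be a bounded kernel of $T^*$, of degree $\nu$, normalized as before to have integral one in $y$. Let $S$ be its U-statistic on $n'$ observations. It is bounded and unbiased, and has integral one.

To bound $S$ below, average $h^*$ in each $x$-variable over the cells of a finite partition. The V-statistic of the averaged kernel equals $T^*(q)$, where $q$ is the histogram of the sample, so it is at least $b/2$. The corresponding U-statistic differs from it by at most $\nu^2\|h^*\|_\infty/n'$. For large $n'$, not depending on the partition, it is at least $b/4$. Refining the partition, we obtain $S\ge b/4$ almost everywhere by martingale convergence. ∎

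The periodic analogue of the band-limited example in [15] is the class of all trigonometric polynomial densities of degree at most $m$, where $m\ge1$, which are at least $1/2$. It satisfies (i) but not (ii), since $\mathcal F^*$ contains $1+\cos2\pi y$.

In contrast, let $\mathcal F$ satisfy (1.1) and be a real algebraic subset of a finite-dimensional subspace of $L^\infty$. Then (i) holds with $n=1$, and $\mathcal F^*=\mathcal F$. So a proper unbiased estimator of fixed sample size exists. The translates of one positive trigonometric polynomial density form such a class.

## 7. Unbounded estimators.

Finite-dimensionality persists when boundedness is replaced by moment conditions.

THEOREM 5. *Let $(N,S)$ be unbiased on $\mathcal F$, with $S$ of arbitrary sign.*

(i) *If $\sup_fE_fN<\infty$ and $\sup_fE_f\|S\|_2^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, there is a finite partition such that*

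$$\|f-g\|_2\le2\|\Pi(f-g)\|_2\qquad(f,g\in\mathcal F).$$

(ii) *If $N$ is constant and $E_f\|S\|_2^2<\infty$ for one $f\in\mathcal F$, then $\mathcal F$ is analytically parametric, with $L^2$ in place of $L^\infty$ in the definition.*

PROOF. (i) Write $f=T(f)+R(f)$, where $T(f)=E_f(S1_{\{N\le n\}})$. By (1.1), $T$ has a kernel in $L^2(\mu^{n+1})$. The hypotheses give

$$\eta_n^2=\sup_fE_f\big(\|S\|_2^21_{\{N>n\}}\big)\to0 .$$

Let $Q_f$ be the law of $(Z,N,X_1,\dots,X_N)$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so Wald's identity yields

$$\int(\sqrt{dQ_f}-\sqrt{dQ_g})^2\le E_fN\int f\log(f/g)\,d\mu\le C\|f-g\|_2^2 .$$

By Schwarz's inequality,

$$\|R(f)-R(g)\|_2\le\int\|S\|_21_{\{N>n\}}|dQ_f-dQ_g|\le C\eta_n\|f-g\|_2 .$$

Choose $n$ with $C\eta_n\le1/4$. By Lemma 1, choose a partition for which $(1-\Pi)T$ has Lipschitz constant at most $1/4$ on $\mathcal F$. Then $\|(1-\Pi)(f-g)\|_2\le\frac12\|f-g\|_2$, which proves (i).

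(ii) Now $T(f)=f$, and the kernel is again square integrable. By Lemma 1, $(1-\Pi)T$ has Lipschitz constant at most $1/2$ on the ball of radius $B+1$ in $L^2$, for a suitable partition. Solve (4.2) as before. ∎

The exponent $2$ in (ii) cannot be lowered. Take infinitely many cells with $\mu(A_l)=2^{-l}$, and let $\mathcal F$ consist of all densities between $1/2$ and $2$ which are constant on them. This class is infinite-dimensional. The histogram of a single observation is proper and unbiased, and $E_f\int S^q\,d\mu<\infty$ for every $1\le q<2$.

The construction of section 4 also works for models which do not satisfy (1.1).

THEOREM 6. *Let $\{f_\theta:\theta\in\Theta\}$ be a regular family of Lebesgue densities on $R^d$. Suppose that, for a complex neighbourhood $G$ of $\Theta$, the function $f_\theta(y)$ has a continuous, nowhere vanishing extension to $G\times R^d$ which is holomorphic in $\theta$ and real for real $\theta$. Then the family has a proper unbiased estimator with an exponential tail.*

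PROOF. Apply Lemma 6, using any probability measure equivalent to Lebesgue measure. Choose a bounded complex neighbourhood $O$ of $\{p(f_\theta):\theta\in\Theta\}$ such that $\vartheta$ is holomorphic near $\bar O$ and maps $\bar O$ into $G$.

By local uniform continuity, $R^d$ can be divided into countably many cubes on each of which $|f_\theta(y')/f_\theta(y)-1|\le\varepsilon\le1/2$ for all $\theta\in\vartheta(\bar O)$. Let $\Pi'$ denote Lebesgue averaging over these cubes. Then

$$\Psi(p)=f_{\vartheta(p)}/\Pi'f_{\vartheta(p)}-1$$

is bounded by $2\varepsilon$ and holomorphic at each $y$. Hence it is holomorphic with values in $L^\infty$. For small $\varepsilon$, apply Lemma 5 and use (4.3) with Lebesgue measure in place of $\mu$. ∎

Our last result shows that an exponential tail cannot in general be replaced by a fixed sample size, in either Theorem 2 or Theorem 6.

THEOREM 7. *Let $\phi$ be the standard normal or Cauchy density, and put*

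$$f_\theta(y)=\lambda\phi(y-a)+(1-\lambda)\phi(y-b),\qquad\theta=(\lambda,a,b).$$

*Let $\Theta$ be a compact subset of $\{0<\lambda<1,\ a<b\}$ with nonempty interior. This family has a proper unbiased estimator with an exponential tail. It has no proper unbiased estimator of fixed sample size, bounded or not.*

PROOF. The translates $\phi_a=\phi(\cdot-a)$ depend analytically on $a$ in $L^1$. Fourier transformation shows that distinct translates and their derivatives are linearly independent. So the family is regular.

In the Cauchy case the Corollary in section 4 applies, with $\mu$ the Cauchy law. In the normal case $f_\theta(y)=\lambda\phi_a(y)(1+e^{uy+v})$, where $u=b-a$ and $v$ is analytic in $\theta$. For complex $\theta$ near $\Theta$, a zero would require $\operatorname{Re}(uy+v)=0$, which bounds $|y|$. But then $|\operatorname{Im}(uy+v)|<\pi$ if $\theta$ is close enough to $\Theta$. So there is no zero, and Theorem 6 applies.

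Now suppose that a proper unbiased estimator uses $n$ observations. Integrate out $Z$ and symmetrize the kernel $h$. The map $T$ of (2.2), formed with Lebesgue measure, is a continuous polynomial on $L^1(R)$. The identity $T(f_\theta)=f_\theta$ holds on an open set, and so by analytic continuation it holds for every $\theta\in R^3$.

Let $H$ be the integral operator with kernel

$$\kappa(y,x)=\int h(y;x,x_2,\dots,x_n)\prod_{i\ge2}\phi(x_i)\,dx_i .$$

Then $\kappa\ge0$, $\int\kappa\,dy=1$ and $H\phi=\phi$. Putting $b=0$ and differentiating at $\lambda=0$, we find $nH\phi_a=\phi_a+(n-1)\phi$. The Fourier transform of $\phi$ has no zero, so by Wiener's theorem its translates span a dense subspace of $L^1$. Therefore

$$nHg=g+(n-1)\phi\int g\qquad\text{for all } g\in L^1 .$$

Divide $[0,1]$ into $m$ equal intervals $I$. Take $g=1_I$, integrate over $I$, and sum. We obtain

$$n\sum_I\iint_{I\times I}\kappa(y,x)\,dx\,dy\ge1 .$$

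Since $\kappa$ is integrable on the unit square, the left side tends to zero as $m\to\infty$. This is a contradiction. ∎
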